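# Lazy Curvature-Aware Hypergradient Approximation: Optimal Gradient Complexity for Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature information can replace gradient computations in bilevel optimization. For a strongly convex lower level with condition number $\kappa$, Dong, Yang, Yao and Zhang (2025) reach $\|\nabla\Phi\|^2\le\epsilon$ with $O(\kappa^3/\epsilon)$ gradients. We reduce this to $O(\kappa^2/\epsilon)$ under a subset of their assumptions. Only $O(\kappa^{3/2}/\sqrt\epsilon)$ of these are lower-level gradients. The method is deterministic and uses $O(\kappa^3/\epsilon)$ Jacobian-vector products and $O(\kappa^{7/2}/\epsilon)$ Hessian-vector products. We prove that no deterministic, dimension-free method can lower the order of one of these counts without raising another. Our method multiplies by both the mixed Jacobian and its transpose. This is necessary: without the transpose, the gradient complexity is $\Theta(\kappa^3/\epsilon)$. A randomized variant needs a single lower-level gradient after initialization.

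## 1. Introduction

Hyperparameter selection and meta-learning choose a decision whose quality depends on the outcome of a training problem (Franceschi et al., 2018). Such tasks take the form
$$\min_{x\in\mathbb R^m}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^n}g(x,y).\tag{1}$$
When $g(x,\cdot)$ is strongly convex, implicit differentiation gives the hypergradient
$$\nabla\Phi(x)=\nabla_1f-\nabla^2_{12}g\;u^*(x),\qquad u^*(x)=[\nabla^2_{22}g]^{-1}\nabla_2f,\tag{2}$$
with all derivatives taken at $(x,y^*(x))$. We call $x$ *$\epsilon$-optimal* if $\|\nabla\Phi(x)\|^2\le\epsilon$.

Since $\Phi$ is $O(\kappa^3)$-smooth (Ghadimi and Wang, 2018), hypergradient descent takes $O(\kappa^3/\epsilon)$ steps. Methods differ in what a step costs. Inner gradient loops lead to $\tilde O(\kappa^4/\epsilon)$ gradients in total (Ji et al., 2021; Arbel and Mairal, 2022), and acceleration lowers this to $\tilde O(\kappa^{7/2}/\epsilon)$ (Chen et al., 2026).

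The NBO framework of Dong et al. (2025) tracks $y^*$ by inexact Newton steps and needs $O(1)$ gradients per step. Their main theorem gives $O(\kappa^3/\epsilon)$ gradients and Jacobian-vector products, and $O(\kappa^4/\epsilon)$ Hessian-vector products. Conjugate gradients reduce the last count to $O(\kappa^{7/2}\log\kappa/\epsilon)$. To our knowledge, theirs is the best gradient count in the literature for this problem class.

Going further requires taking most steps with no new gradient. The $\Omega(\kappa^{5/2}/\epsilon)$ lower bound of Chen et al. (2026) counts all oracle calls together, so it does not say whether this is possible.

### 1.1 Contributions

- We give a lazy Newton-based framework, LNBO, that needs $O(\kappa^2/\epsilon)$ gradients, a factor $\kappa$ fewer than NBO. Lower-level gradients drop from $O(\kappa^3/\epsilon)$ to $O(\kappa^{3/2}/\sqrt\epsilon)$. The orders of the Jacobian- and Hessian-vector counts do not increase (Theorem 3.2).
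- A randomized instance needs one lower-level gradient after initialization (Theorem 3.4).
- We prove a lower bound for each oracle, and the deterministic instance matches all of them at once (Theorem 3.5). The bounds also show that NBO's gradient count is optimal for the oracles NBO uses, and that randomization is necessary for Theorem 3.4.

### 1.2 Notation

Subscripts $1$ and $2$ denote derivatives in $x$ and $y$, and $\nabla^2_{21}g=(\nabla^2_{12}g)^\top$. Norms are Euclidean or operator norms unless stated otherwise. We write $\delta=\sqrt\epsilon$, and $a_-=\max\{-a,0\}$ entrywise. Five oracles are counted separately:

| Oracle | $\nabla f$ | $\nabla g$ | $\nabla^2_{12}g\,v$ | $\nabla^2_{21}g\,d$ | $\nabla^2_{22}g\,v$ |
|---|---|---|---|---|---|
| Number of calls | $N_f$ | $N_g$ | $N_{12}$ | $N_{21}$ | $N_{22}$ |

NBO does not use $\nabla^2_{21}g\,d$. Like the other two products, it is a block of a Hessian-vector product of $g$, and is computed by the same automatic differentiation routine (Pearlmutter, 1994).

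## 2. Lazy Curvature-Aware Bilevel Optimization Framework

The constants $\mu,L,\rho,\ell,M$ are those of Assumption 3.1 below. Put $\kappa=L/\mu$ and $L_1=\ell+\rho M/\mu$.

### 2.1 Hypergradient Approximation

The approximation has three ingredients.

**(i) Reusing $\nabla f$.** The smoothness constant of $\Phi$ is $O(\kappa^2L_1)=O(\kappa^3)$, but the variation of $\nabla f$ contributes only $O(\kappa^2\ell)$. One value of $\nabla f$ therefore stays accurate enough for about $L_1/\ell=\Theta(\kappa)$ steps.

**(ii) Integrating $\nabla_2g$.** Let $w$ and $w'$ differ only in $x$ or only in $y$. We approximate $\nabla_2g(w')-\nabla_2g(w)$ by
$$\mathcal I_q(w,w')=\frac1q\sum_{j=1}^q\big[\nabla^2_{21}g,\ \nabla^2_{22}g\big]\big(w+\xi_j(w'-w)\big)\,(w'-w),\qquad \xi_j\in\Big[\frac{j-1}q,\frac jq\Big].$$
This costs $q$ products of one type.

**(iii) Inexact Newton steps.** For $\mu I\preceq H\preceq LI$, let $\mathrm{Cheb}(H,b,v_0)$ be the result of $\lceil2\sqrt\kappa\rceil$ steps of Richardson's iteration for $Hv=b$ from $v_0$, with Chebyshev step sizes (Young, 1953). The $j$-step method uses $j$ products and multiplies the Euclidean error by at most $2\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^j$. Hence
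$$\|\mathrm{Cheb}(H,b,v_0)-H^{-1}b\|\le\tfrac14\|v_0-H^{-1}b\|.\tag{3}$$
Newton tracking and the suggestion to use Chebyshev step sizes both come from Dong et al. (2025).

### 2.2 Description of the Algorithmic Framework

Set
$$s=\frac{\delta}{36\kappa L_1},\qquad \eta=\frac s\kappa,\qquad P=\Big\lfloor\frac{L_1}{\ell}\Big\rfloor,\qquad q'=\Big\lceil\frac q\kappa\Big\rceil .$$

**Algorithm 1 (LNBO).** The inputs are $x^0$, $\epsilon$, a quadrature size $q$ and a refresh period $Q$. Obtain $y^0,u^{-1}$ as in Appendix B. For $k=0,1,\dots$:

1. If $P$ divides $k$, set $(p_1,p_2)=\nabla f(x^k,y^k)$. Otherwise keep the stored pair.
2. Set $u^k=\mathrm{Cheb}(\nabla^2_{22}g(x^k,y^k),p_2,u^{k-1})$.
3. Set $d^k=p_1-\nabla^2_{12}g(x^k,y^k)u^k$. If $\|d^k\|\le3\delta/4$, return $x^k$.
4. Set $x^{k+1}=x^k-\eta\,d^k/\|d^k\|$.
5. If $Q$ divides $k$, set $r^k=\nabla_2g(x^{k+1},y^k)$. Otherwise set
$$r^k=r^{k-1}+\mathcal I_q\big((x^k,y^{k-1}),(x^k,y^k)\big)+\mathcal I_{q'}\big((x^k,y^k),(x^{k+1},y^k)\big).$$
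6. Set $y^{k+1}=y^k-\mathrm{Cheb}(\nabla^2_{22}g(x^{k+1},y^k),r^k,0)$.

### 2.3 Examples

**Deterministic quadrature: LNBO-D.** Use midpoints as nodes, and take $Q=1+\lfloor\mu q/(40\rho s)\rfloor$.

**Randomized quadrature: LNBO-R.** Draw each node independently and uniformly from its interval. Take $Q=\infty$, meaning that step 5 evaluates a gradient only at $k=0$.

**No quadrature: LNBO-1.** Take $Q=1$. This instance uses only the oracles of NBO.

## 3. Convergence Analysis

### 3.1 Assumptions

**Assumption 3.1.** The function $g$ is $C^2$, $\Phi(x^0)-\inf\Phi\le\Delta$, and:

(a) $g(x,\cdot)$ is $\mu$-strongly convex for every $x$.

(b) $\nabla g$ is $L$-Lipschitz, and $\nabla^2_{12}g$ and $\nabla^2_{22}g$ are $\rho$-Lipschitz.

(c) $\nabla f$ is $\ell$-Lipschitz, and $\|\nabla_2f(x,y^*(x))\|\le M$ for every $x$.

These are conditions (a)–(c) of Dong et al. (2025), with $(L,\rho,\ell,M)=(L_{g,1},L_{g,2},L_{f,1},L_{f,0})$. Their condition (d), a bound on $\nabla_1f$, is not needed. Orders in $\kappa$ and $\epsilon$ treat $L,\rho,\ell,M,\Delta>0$ and a bound on the initial lower-level residual as fixed.

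### 3.2 Convergence Analysis for LNBO-D

**Theorem 3.2.** Suppose Assumption 3.1 holds, $0<\epsilon\le M^2$, and $q\ge1$ is an integer. Let $\bar K=81\kappa^2L_1\Delta/\epsilon$.

(a) LNBO-D returns an $\epsilon$-optimal point after at most $\bar K$ updates of $x$.

(b) Apart from initialization,
$$N_f\le1+\frac{162\kappa^2\ell\Delta}{\epsilon},\qquad N_g\le1+\frac{90\kappa\rho\Delta}{q\mu\sqrt\epsilon},$$
$$N_{12}\le\bar K+1,\qquad N_{21}\le q'\bar K,\qquad N_{22}\le\big(q+2\lceil2\sqrt\kappa\rceil\big)(\bar K+1).$$
For $q=\lceil\sqrt\kappa\rceil$, with initialization included, this gives
$$N_f=O\Big(\frac{\kappa^2}\epsilon\Big),\quad N_g=O\Big(\frac{\kappa^{3/2}}{\sqrt\epsilon}\Big),\quad N_{12},N_{21}=O\Big(\frac{\kappa^3}\epsilon\Big),\quad N_{22}=O\Big(\frac{\kappa^{7/2}}\epsilon\Big).\tag{4}$$

(c) LNBO-1 satisfies (a) and (4), except that $N_g=O(\kappa^3/\epsilon)$ and $N_{21}=0$.

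**Table 1.** Orders of oracle counts for finding an $\epsilon$-optimal point.

| Algorithm | All gradients | Gradients of $g$ | Jacobian-vector | Hessian-vector |
|---|---|---|---|---|
| Accelerated penalty method (Chen et al., 2026), up to logarithms | $\kappa^{7/2}/\epsilon$ | $\kappa^{7/2}/\epsilon$ | none | none |
| NBO-GD (Dong et al., 2025) | $\kappa^3/\epsilon$ | $\kappa^3/\epsilon$ | $\kappa^3/\epsilon$ | $\kappa^4/\epsilon$ |
| NBO-CG (Dong et al., 2025) | $\kappa^3/\epsilon$ | $\kappa^3/\epsilon$ | $\kappa^3/\epsilon$ | $\kappa^{7/2}\log\kappa/\epsilon$ |
| **LNBO-D** | $\kappa^2/\epsilon$ | $\kappa^{3/2}/\sqrt\epsilon$ | $\kappa^3/\epsilon$ | $\kappa^{7/2}/\epsilon$ |
| **LNBO-R** | $\kappa^2/\epsilon$ | $\sqrt\kappa\log(\kappa/\epsilon)$ | $\kappa^3/\epsilon$ | $\kappa^{7/2}/\epsilon$ |

**Remark 3.3.** The saving is in gradient calls. The total number of calls improves on NBO-CG only by $\log\kappa$, and Theorem 3.5(c) rules out more for deterministic methods. Unlike NBO, LNBO takes $\epsilon$ as an input.

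### 3.3 Convergence Analysis for LNBO-R

**Theorem 3.4.** Under the hypotheses of Theorem 3.2, let $\vartheta\in(0,1)$ and
$$q^3\ge\frac{168\rho\Delta}{M\mu}\log\frac2\vartheta .$$
Stop LNBO-R after step 3 of iteration $\lfloor\bar K\rfloor$ at the latest. Its output is $\epsilon$-optimal with probability at least $1-\vartheta$. After initialization it evaluates at most one gradient of $g$, and its other counts obey Theorem 3.2(b).

For fixed $\vartheta$, the condition holds with $q=O(\kappa^{1/3})$. The other four counts then have the orders in (4).

### 3.4 Lower Bounds

We consider deterministic algorithms that know the constants and access $(f,g)$ through the five oracles. Each call may also return the values of $f$ and $g$. An algorithm *has budgets* $(N_f,N_g,N_{12},N_{21},N_{22})$ if it returns an $\epsilon$-optimal point within these finite numbers of calls on every problem satisfying Assumption 3.1 with $x^0=0$, in every dimension.

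**Theorem 3.5.** There are $c,\epsilon_0>0$, depending only on $L,\rho,\ell,M,\Delta$, such that for all $\kappa\ge16$ and $\epsilon\le\epsilon_0$ the budgets of every deterministic algorithm satisfy:

(a) $N_f\ge c\kappa^2/\epsilon$.

(b) $N_g+N_{12}\ge c\kappa^3/\epsilon$ and $N_g+N_{21}\ge c\kappa^3/\epsilon$.

(c) $N_g+N_{22}\ge c\kappa^{7/2}/\epsilon$.

(d) If $N_g\le\kappa^{3/2}/\sqrt\epsilon$, then $(N_g+1)N_{22}\ge c\kappa^5/\epsilon^{3/2}$.

Each inequality holds however large the other budgets are. The hard instances have $\nabla_1f=0$, and their Hessians are $\rho$-Lipschitz even in the Frobenius norm. They therefore satisfy all four conditions of Dong et al. (2025).

Theorems 3.2 and 3.5 immediately give the following.

**Corollary 3.6.** The optimal deterministic gradient complexity $N_f+N_g$ is $\Theta(\kappa^2/\epsilon)$. Among algorithms with $N_{21}=0$ it is $\Theta(\kappa^3/\epsilon)$. If a deterministic algorithm meets all five bounds in (4), then each of its five budgets has exactly that order.

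Part (d) also shows that no deterministic method can match LNBO-R.

### 3.5 Proof Sketch

For the upper bounds, we show that the residual estimate
$$\|r^k-\nabla_2g(x^{k+1},y^k)\|\le\mu s/8$$
keeps $y^k$ within $s$ of $y^*(x^k)$. The hypergradient error is then at most $\delta/4$, even with the stored $\nabla f$, and each step decreases $\Phi$ by at least $\Delta/\bar K$. Quadrature adds an error of $O(\rho s^2/q)$ per step, which determines $Q$. With random nodes, these errors form a martingale.

For the lower bounds, we build a chain function $W$ whose $T$ coordinates must be discovered in order. Placing $W$ in $f$ allows $T\asymp\kappa^2/\epsilon$. Encoding it in one coordinate of $y^*$ allows $T\asymp\kappa^3/\epsilon$, provided that $W$ is a partial derivative of a function with Lipschitz Hessian. We arrange this by organizing the chain as a binary tree with a different length scale at each level.

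Each link of the chain passes through the Jacobian, its transpose and a tridiagonal block, which separates the oracles. For (d), some links also pass through a staircase whose slope vanishes wherever the algorithm has queried the Hessian. Appendix C gives the full proofs.

## 4. Conclusion

Reusing upper-level gradients and integrating lower-level curvature gives gradient complexity $\Theta(\kappa^2/\epsilon)$, and none of the five deterministic counts can be improved on its own. Our results concern oracle counts, and we report no experiments. The lower bounds do not cover randomized algorithms or fixed dimension.

## Appendix A. More Related Works

**Algorithms.** Skipping the gradient of the smoother part of an objective is the idea of gradient sliding (Lan, 2016). Arjevani et al. (2020) maintain a gradient estimate by summing Hessian-vector products along the path. Normalized steps with periodic refreshes appear in SPIDER (Fang et al., 2018). Predicting the motion of $y^*$ with $\nabla^2_{21}g$ is standard in prediction-correction methods; see Sharifi et al. (2025) for a bilevel flow. Dong et al. (2026) extend NBO beyond strong convexity, with a new gradient at every step. Zhou and Niu (2026) use periodic refreshes for finite sums and obtain the exponent $7/2$.

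**Lower bounds.** The resisting oracle and zero-chains are due to Nemirovski and Yudin (1983) and Carmon et al. (2020). From Chen et al. (2026) we take the nesting of a quadratic chain inside a nonconvex one, and the amplification of $x$ by $\kappa$. Pan and Yang (2026) couple a chain to a scalar lower-level variable through a sine. We use such a coupling at every scale, in the manner of a Whitney extension. Hiding mass between quadrature nodes, and the advantage of random nodes, go back to Bakhvalov (1959). Kovalev and Borodich (2024) prove oracle-by-oracle bounds for convex saddle-point problems.

## Appendix B. Initialization Strategy

Run Nesterov's method on $g(x^0,\cdot)$ from any point $y_{\rm init}$. Its standard guarantee (Nesterov, 2018, Section 2.2) implies
$$\|y_j-y^*(x^0)\|^2\le2\kappa e^{-j/\sqrt\kappa}\,\|\nabla_2g(x^0,y_{\rm init})\|^2/\mu^2 .$$
Let $y^0$ be the first iterate for which the right side is at most $s^2$.

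To obtain $u^{-1}$, start from $0$ and apply Cheb $\lceil\log_4(36\kappa M/\delta)\rceil$ times to the system in step 2 at $k=0$, using the gradient from step 1. In total, initialization adds $O(\sqrt\kappa\log(\kappa/\epsilon))$ to $N_g$ and to $N_{22}$.

## Appendix C. Detailed Proofs

### C.1 Proofs of Theorems 3.2 and 3.4

Write $w^*(x)=(x,y^*(x))$, $\omega=L_1s/\mu$ and $e^k=r^k-\nabla_2g(x^{k+1},y^k)$. Note that $\|u^*(x)\|\le M/\mu$. Since $\delta\le M$, we also have $s\le\mu/(36\rho)$.

**Lemma C.1.** For every $x$, every point $w$ and all vectors $p_1,p_2,u$,
$$\mu\big\|[\nabla^2_{22}g(w)]^{-1}p_2-u^*(x)\big\|\le\|p_2-\nabla_2f(w^*(x))\|+\tfrac{\rho M}\mu\|w-w^*(x)\|,\tag{5}$$
$$\|p_1-\nabla^2_{12}g(w)u-\nabla\Phi(x)\|\le\|p_1-\nabla_1f(w^*(x))\|+\tfrac{\rho M}\mu\|w-w^*(x)\|+L\|u-u^*(x)\|.\tag{6}$$
The maps $y^*,w^*,u^*,\nabla\Phi$ are Lipschitz with constants $\kappa$, $2\kappa$, $2\kappa L_1/\mu$, $4\kappa^2L_1$, respectively.

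*Proof.* Let $H=\nabla^2_{22}g$ and $\hat u=H(w)^{-1}p_2$. Then
$$H(w)(\hat u-u^*)=p_2-\nabla_2f(w^*)+(H(w^*)-H(w))u^*,$$
which gives (5). For (6), use (2) and add and subtract $\nabla^2_{12}g(w)u^*$.

Strong convexity gives
$$\mu\|y^*(x')-y^*(x)\|\le\|\nabla_2g(x,y^*(x'))\|\le L\|x'-x\|.$$
This yields the first two constants. The other two follow from (5) and (6) with $w=w^*(x')$, $(p_1,p_2)=\nabla f(w)$ and $u=u^*(x')$. ∎

**Lemma C.2.** Suppose $\|e^j\|\le\mu s/8$ for all $j<k$. Then, for all $j\le k$,
$$\|y^j-y^*(x^j)\|\le s,\qquad\|y^j-y^{j-1}\|\le3s\ \ (j\ge1),\qquad\|d^j-\nabla\Phi(x^j)\|\le\delta/4 .$$

*Proof.* The first bound holds at $j=0$. Assume it at some $j<k$. Since $\kappa\eta=s$, we have $\|y^j-y^*(x^{j+1})\|\le2s$. Let $\hat v=[\nabla^2_{22}g(x^{j+1},y^j)]^{-1}r^j$. Taylor expansion of $\nabla_2g(x^{j+1},\cdot)$ at $y^j$ gives
$$\|y^j-\hat v-y^*(x^{j+1})\|\le\frac{\rho}{2\mu}(2s)^2+\frac{\|e^j\|}\mu\le\frac s4 .$$
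Thus $\|\hat v\|\le9s/4$. By (3), the computed direction is within $9s/16$ of $\hat v$. Hence $\|y^{j+1}-y^*(x^{j+1})\|\le13s/16$ and $\|y^{j+1}-y^j\|\le45s/16$. This proves the first two bounds.

The pair $p=(p_1,p_2)$ used at iteration $j$ is at most $P-1$ steps old, and $w^*$ moves by at most $2s$ per step. Therefore
$$\|p-\nabla f(w^*(x^j))\|\le\ell\big(s+2s(P-1)\big)\le2L_1s .$$
By (5), the exact solution $\hat u^j$ of the system in step 2 is within $3\omega$ of $u^*(x^j)$.

We claim that $\|u^j-u^*(x^j)\|\le6\omega$. For $j=0$, the initialization multiplies the error $\|\hat u^0\|\le M/\mu+3\omega$ by at most $\min\{1,\omega\mu/M\}$, so $\|u^{-1}-\hat u^0\|\le4\omega$. For $j\ge1$, induction and Lemma C.1 give $\|u^{j-1}-\hat u^j\|\le6\omega+2\omega+3\omega$. In both cases (3) yields $\|u^j-u^*(x^j)\|\le11\omega/4+3\omega\le6\omega$.

Finally, (6) bounds the hypergradient error by $2L_1s+L_1s+6\kappa L_1s\le9\kappa L_1s=\delta/4$. ∎

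**Lemma C.3.** Suppose $\|d^k-\nabla\Phi(x^k)\|\le\delta/4$. If the test in step 3 succeeds, then $x^k$ is $\epsilon$-optimal. Otherwise $\Phi(x^{k+1})\le\Phi(x^k)-\Delta/\bar K$.

*Proof.* The first claim is the triangle inequality. If the test fails, smoothness gives
$$\Phi(x^k)-\Phi(x^{k+1})\ge\eta\Big(\|d^k\|-\frac\delta4\Big)-2\kappa^2L_1\eta^2\ge\eta\Big(\frac\delta2-\frac\delta{18}\Big)=\frac{\epsilon}{81\kappa^2L_1}.\qquad∎$$

**Quadrature error.** In $\mathcal I_q(w,w')$, the integrand $\psi(\xi)=\frac{d}{d\xi}\nabla_2g(w+\xi(w'-w))$ is $\rho\|w'-w\|^2$-Lipschitz. The error at node $j$ therefore satisfies
$$\Big\|\frac{\psi(\xi_j)}q-\int_{(j-1)/q}^{j/q}\psi\Big\|\le\frac{\rho\|w'-w\|^2}{2q^2}.\tag{7}$$
This error has mean zero when $\xi_j$ is uniform on its interval.

**Proof of Theorem 3.2.** We show $\|e^k\|\le\mu s/8$ by induction. At a refresh, $e^k=0$. At any other iteration, Lemma C.2 and (7) give
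$$\|e^k-e^{k-1}\|\le\frac{9\rho s^2}{2q}+\frac{\rho\eta^2}{2q'}\le\frac{5\rho s^2}q .$$
At most $Q-1\le\mu q/(40\rho s)$ such increments follow a refresh, which completes the induction. Lemmas C.2 and C.3 now prove (a).

For (b), use $N_f\le1+\bar K/P$ with $P\ge L_1/(2\ell)$, and $N_g\le1+\bar K/Q$ with $Q\ge\mu q/(40\rho s)$ and $\bar Ks=9\kappa\Delta/(4\delta)$. The product counts are read off the algorithm. For (c), every $e^k$ is zero and the same lemmas apply. ∎

**Proof of Theorem 3.4.** We use Theorem 3.5 of Pinelis (1994). If a martingale $(Z_j)$ in a Euclidean space starts at $0$ and its increments are bounded in norm by constants $B_j$, then
$$\Pr\big(\sup_j\|Z_j\|\ge t\big)\le2\exp\Big(-\frac{t^2}{2\sum_jB_j^2}\Big).$$

List the node errors in the order drawn. Replace them by zero after termination, or after the first iteration with $\|e^k\|>\mu s/8$. Both segments in step 5 are determined before their nodes are drawn, so these errors are martingale differences. By Lemma C.2 and (7),
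$$\sum_jB_j^2\le\bar K\Big(\frac{81\rho^2s^4}{4q^3}+\frac{\rho^2\eta^4}{4q'^3}\Big)\le\frac{21\bar K\rho^2s^4}{q^3}.$$
Since $\bar Ks^2=\Delta/(16L_1)$ and $L_1\ge\rho M/\mu$, the probability that some $\|e^k\|$ exceeds $\mu s/8$ is at most
$$2\exp\Big(-\frac{M\mu q^3}{168\rho\Delta}\Big)\le\vartheta .$$
Outside this event, Lemmas C.2 and C.3 show that the test succeeds by iteration $\lfloor\bar K\rfloor$, at an $\epsilon$-optimal point. The counts follow as before. ∎

### C.2 A Multiscale Chain

In this subsection and the next, $\|\nabla^3h\|$ means $\sup_{\|e\|=1}\|\partial_e\nabla^2h\|_F$. In this subsection, second derivatives are measured in the Frobenius norm and $C$ denotes absolute constants.

Fix a smooth nondecreasing function $\sigma$ with $\sigma=0$ on $(-\infty,\frac14]$, $\sigma=1$ on $[2,\infty)$, and $\sigma'\ge1$ on $[\frac12,1]$. Put
$$\tau(t)=\sigma(4t-2),\qquad \pi(t)=4\sigma((t+3)/4).$$
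Then $\tau=0$ for $t\le\frac12$, $\tau=1$ for $t\ge1$, and $\pi'\ge1$ on $[-1,1]$.

**Lemma C.4.** There is an absolute constant $C_0\ge1$ with the following property. For each $T=2^D$ there is a $C^3$ function $h(a,b,\zeta)$ on $\mathbb R^T\times\mathbb R^T\times\mathbb R$ with $h(a,b,0)=0$ such that, with $W(a,b)=\partial_\zeta h(a,b,0)$:

(i) $\|\nabla h\|\le C_0T$, $\|\nabla^2h\|_F\le C_0T^{1/3}$ and $\|\nabla^3h\|\le C_0$.

(ii) $0\le W\le55T$, and $\nabla W\ge0$ entrywise.

(iii) If $a_j=0$, then $\partial_{a_j}h=0$ and, for $j<T$, $\partial_{b_{j+1}}h=0$.

(iv) If $a_T=0$, at least one of the following holds.

- (A) $\|a_-\|>T^{2/3}$.
- (B) $\sum_{i:a_i<0}(\partial_{a_i}W)^2\ge1$.
- (C) Some index $i$ has $\partial_{a_i}W\ge1$, or has $|a_i|\le1$ and $\partial_{b_i}W\ge\pi'(b_i)$. If this $i$ is odd and $i>1$, then also $a_i<2$, and $a_{i-1}>\Lambda^{2/3}$ for every power of two $\Lambda$ dividing $i-1$.

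*Proof.* The nodes of the tree are the dyadic intervals $I\subseteq\{1,\dots,T\}$. A node of size $2^d$ has level $d$ and scale $R_d=2^{2d/3}$. For $d\ge1$, let $I^-,I^+$ be its left and right halves, and put
$$i(I)=\max I^-,\qquad\tau_I=\tau(a_{i(I)}/R_d),\qquad n_I=\Big(\sum_{j\in I}(a_j)_-^4\Big)^{1/4}.$$
Define $n_I$ in the same way for leaves. Let $V_0=4$ and $V_d=2V_{d-1}+3\cdot2^{11d/12}$, so that $V_d\le55\cdot2^d$.

For a leaf, set $h_{\{i\}}=\pi(b_i)\sin\zeta$. For $d\ge1$, set
$$c_I=R_d\,\sigma\Big(\frac{a_{i(I)}}{R_d}\Big)+R_d\,\sigma\Big(\frac{a_{\max I}}{R_d}\Big)+2^{11d/12}\Big(1-\sigma\Big(\frac{n_I}{R_d}\Big)\Big),$$
$$h_I=(1-\tau_I)h_{I^-}+\tau_Ih_{I^+}+(V_{d-1}\tau_I+c_I)\,R_d\sin(\zeta/R_d).$$
Let $h$ be the function at the root, and let $W_I=\partial_\zeta h_I(\cdot,\cdot,0)$.

*(i)* Let $S=(n_I/R_d)^4$. Then $\sigma(n_I/R_d)$ is a fixed smooth function of $S$, constant outside $[4^{-4},16]$. As a function of $a/R_d$, $S$ is $C^3$. On $\{S\le16\}$ its first three derivatives have norms at most $32$, $48$ and $48$. Consequently the last summand of $h_I$ has $k$th derivative bounded by $C2^dR_d^{1-k}$ for $0\le k\le3$.

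Let $m_k(d)$ be the supremum of $\|\nabla^kh_I\|$ over all points and all nodes of level $d$. The weights $1-\tau_I$ and $\tau_I$ are nonnegative and sum to one, so the product rule gives
$$m_k(d)\le m_k(d-1)+C\sum_{j<k}R_d^{\,j-k}m_j(d-1)+C2^dR_d^{1-k}.$$
Now $2^dR_d^{1-k}=2^{d(5-2k)/3}$ grows geometrically for $k\le2$. Induction on $k$ and summation over $d$ give $m_k(d)\le C2^dR_d^{1-k}$ for $k=0,1,2$. For $k=3$, the increments are then at most $C2^{-d/3}$, so $m_3(d)\le C$.

*(ii)* We have $W_I=(1-\tau_I)W_{I^-}+\tau_I(W_{I^+}+V_{d-1})+c_I$. Induction gives $0\le W_I\le V_d$. Moreover,
$$\nabla W_I=(1-\tau_I)\nabla W_{I^-}+\tau_I\nabla W_{I^+}+(W_{I^+}+V_{d-1}-W_{I^-})\nabla\tau_I+\nabla c_I.\tag{8}$$
By induction, every term is entrywise nonnegative, as is the gradient of each summand of $c_I$.

*(iii)* The variable $a_j$ enters only through $\tau(a_j/R_d)$, $\sigma(a_j/R_d)$ and $(a_j)_-^4$. All three have zero derivative at $0$. The variable $b_{j+1}$ enters only through $\tau_Ih_{I^+}$ for the node with $i(I)=j$, and there $\tau_I=0$.

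*(iv)* Walk down from the root. At a node $I$ of level $d\ge1$, go left if $a_{i(I)}<R_d/2$, go right if $a_{i(I)}>R_d$, and stop otherwise. The chosen child always has weight one. By (8), $\nabla W\ge\nabla W_I$ entrywise for every visited node.

If the walk stops at $I$, the first summand of $c_I$ gives $\partial_{a_i}W\ge1$ for $i=i(I)$. Otherwise it reaches a leaf $I_0=\{i\}$, with ancestors $I_1\subset\dots\subset I_D$. There are three cases.

- If $|a_i|\le1$, the leaf gives $\partial_{b_i}W\ge\pi'(b_i)$.
- If $a_i>1$, then $i<T$, and the walk turned left at the ancestor $I_d$ with $i(I_d)=i$. Hence $1<a_i<R_d/2\le R_{d-1}$. So $a_i\in[R_j/2,R_j]$ for some $1\le j\le d-1$. Since $\max I_j=i$, the second summand of $c_{I_j}$ gives $\partial_{a_i}W\ge1$. In this case $i$ is even.
- If $a_i<-1$, then $n_{I_0}>R_0$. If $n_{I_D}>R_D$, then (A) holds. Otherwise take the first $j$ with $n_{I_j}\le R_j$. Then $n_{I_j}\ge n_{I_{j-1}}>R_j/2$. Writing $\alpha$ for the restriction of $a_-$ to $I_j$, Hölder's inequality gives $\|\nabla n_{I_j}\|=\|\alpha\|_6^3/\|\alpha\|_4^3\ge2^{-j/4}$. The gradient of the third summand of $c_{I_j}$ is supported on negative coordinates and has norm at least $2^{j(11/12-2/3-1/4)}=1$. This is (B).

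Finally, suppose the index found for (C) is odd and exceeds $1$. Then the walk ended at $\{i\}$ or $\{i,i+1\}$, and $a_i\le R_1<2$. It must have turned right at the node $I$ with $i(I)=i-1$. The size of $I^-$ is the largest power of two dividing $i-1$, which gives the bound on $a_{i-1}$. ∎

### C.3 The Hard Instances

The next lemma turns a partial derivative into a coordinate of the lower-level solution.

**Lemma C.5.** Let $\hat h(y^\circ,\zeta)$ be $C^3$, with $\hat h(\cdot,0)=0$, $\|\nabla^2\hat h\|\le\mu/4$ and $\|\nabla^3\hat h\|\le\rho/4$. For $y=(y^\circ,z)$ define
$$E(y)=\min_{\zeta\in\mathbb R}\{\mu(z-\zeta)^2+\hat h(y^\circ,\zeta)\}.$$
Then $\nabla E(y)=\nabla\hat h(y^\circ,\zeta)$ at the minimizing $\zeta$. Also $\|\nabla^2E\|\le\mu/2$, and $\nabla^2E$ is $\rho/2$-Lipschitz in the Frobenius norm. If
$$g(x,y)=g_0(x,y^\circ)+\mu z^2-E(y),\tag{9}$$
then $\nabla_2g=0$ exactly when $\nabla_2g_0=0$ and $z=\partial_\zeta\hat h(y^\circ,0)/(2\mu)$.

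*Proof.* The minimization is strongly convex. Put $y'=(y^\circ,\zeta)$ and $\Pi=e_ze_z^\top/(2\mu)$, where $e_z$ is the unit vector of the coordinate $z$. Optimality reads $y=y'+\Pi\nabla\hat h(y')$, and the envelope theorem gives $\nabla E(y)=\nabla\hat h(y')$.

With $G=\nabla^2\hat h(y')$, we have $\|\Pi G\|\le1/8$. Thus $y\mapsto y'$ is $8/7$-Lipschitz, and $\nabla^2E=G(I+\Pi G)^{-1}$ has norm at most $\mu/2$. The identity
$$G(I+\Pi G)^{-1}-G'(I+\Pi G')^{-1}=(I+G'\Pi)^{-1}(G-G')(I+\Pi G)^{-1}$$
bounds its Lipschitz constant by $(8/7)^3\rho/4\le\rho/2$.

Finally, $\partial_zg=2\mu\zeta$, and $\nabla_{y^\circ}\hat h$ vanishes at $\zeta=0$. This proves the last claim. ∎

We build three instances, F, G and S, all of the form (9). In each, $x\in\mathbb R^T$ and $y^\circ=(\bar b_i,v_i)_{i\le T}$, with $\bar b_i$ scalar. The length $\lambda$ and the powers of two $T$ and $\Lambda$ are chosen below.

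**The function $g_0$ in F and G.** Let $\nu=\lfloor\sqrt\kappa/2\rfloor\ge2$ and $\varphi=(\nu-1)/(\nu+1)$. The $3\nu\times3\nu$ matrix $\Sigma=(\varphi^{|j-k|})$ has a tridiagonal inverse and spectrum in $[\frac{1-\varphi}{1+\varphi},\frac{1+\varphi}{1-\varphi}]=[1/\nu,\nu]$ (Kac et al., 1953). Hence $A=2\mu\nu\Sigma^{-1}$ is tridiagonal, with spectrum in $[2\mu,L/2]$.

Let $e_{\rm in}$ and $e_{\rm out}$ be the indicator vectors of the first and last $\nu$ coordinates, divided by $\sqrt\nu$. Put $\theta=2\mu\langle e_{\rm out},A^{-1}e_{\rm in}\rangle$. This is an average of entries of $\Sigma$. Since $\varphi^\nu\ge1/9$, we have $9^{-3}\le\theta\le1$. Set
$$g_0=\sum_{i=1}^T\Big[\mu\bar b_i^2+\tfrac12v_i^\top Av_i-\tfrac L4x_i\big(\theta\bar b_i+\langle e_{\rm in},v_i\rangle\big)\Big],\tag{10}$$
$$a_i=\frac{\langle e_{\rm out},v_i\rangle}\lambda,\qquad b_i=\frac{\bar b_i}\lambda,\qquad t=\frac{\theta\kappa x}{8\lambda}.$$
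At the minimizer of $g_0(x,\cdot)$, we have $a=b=t$. For these two instances put $\mathcal J=\emptyset$.

**The function $g_0$ in S.** Use (10) with scalar $v_i$, $A=2\mu$ and $e_{\rm in}=e_{\rm out}=\theta=1$. Put
$$\mathcal J=\{\Lambda,2\Lambda,\dots,T-\Lambda\},\qquad\gamma=\rho\lambda/(6\mu).$$
Call $\beta$ a *staircase* if $\beta=0$ on $(-\infty,\Lambda]$, $\beta=2$ on $[2\Lambda,\infty)$, $0\le\beta'\le1/4$, and $\beta'$ is $\gamma$-Lipschitz.

For each $j\in\mathcal J$, delete the term in $x_{j+1}v_{j+1}$ and add $-2\mu\lambda^2\Omega_j$, where
$$\Omega_j=\frac12\int_{a_j-a_{j+1}}^{a_j+a_{j+1}}\beta_j$$
for a staircase $\beta_j$. In the variables $(a_j,a_{j+1})$, the Hessian of $\Omega_j$ has the fixed eigenvectors $(1,\pm1)$ and eigenvalues $\pm\beta_j'(a_j\pm a_{j+1})$. The pairs are disjoint. So the added terms have Hessian norm at most $\mu/2$, and Frobenius Lipschitz constant at most $2\sqrt2\mu\gamma/\lambda\le\rho/2$.

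At the minimizer, $b=t$, and $a_i=t_i$ outside the pairs. Within a pair, the optimality conditions for $\alpha_\pm=a_j\pm a_{j+1}$ are $\alpha_\pm\mp\beta_j(\alpha_\pm)=t_j$. Therefore:

- $da_j/dt_j\ge4/5$, and $a_j=t_j$ whenever $a_j\le\Lambda$.
- $a_{j+1}=\frac12(\beta_j(\alpha_+)+\beta_j(\alpha_-))$ lies in $[0,2]$ and is nondecreasing in $t_j$.
- $a_{j+1}=2$ whenever $a_j\ge3\Lambda$.

**The upper level.** Let $\chi(0)=0$, and let $\chi'$ equal $1$ on $[\Lambda^{2/3},3\Lambda]$, vanish outside $[0,4\Lambda]$, and interpolate linearly in between. Define
$$U(a)=-2\sqrt{T^{4/3}+\|a_-\|^2}+\sum_{j\in\mathcal J}\chi(a_j).$$
Then $\nabla U\ge0$, and $\partial_{a_j}U=0$ when $a_j=0$. Also $\|\nabla U\|\le2+\sqrt{|\mathcal J|}$. The gradient $\nabla U$ is Lipschitz with constant $2T^{-2/3}$, plus $\Lambda^{-2/3}$ in instance S.

In instance F, take
$$\hat h=0,\qquad\hat L=\frac{\ell}{C_0+2},\qquad f=-\hat L\lambda^2\big(W(a,b)+U(a)\big).$$
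In instances G and S, take
$$\hat h=\frac{\rho\lambda^3}{4C_0}h(a,b,\zeta/\lambda),\qquad\hat L=\frac{\rho M}{16C_0\mu},\qquad f=-\frac M2z-\hat L\lambda^2U(a).$$

In every case, let $\lambda=32\delta/(\theta\kappa\hat L)$, and let $T$ be the largest power of two with $59T\hat L\lambda^2\le\Delta$. Instance S is used only when $N_g\le\kappa^{3/2}/\delta$. There, let $\Lambda$ be the largest power of two with $T/\Lambda\ge2(N_g+1)$.

Below, $\asymp$ and $\lesssim$ hide constants depending only on $L,\rho,\ell,M,\Delta$. The parameters have these orders:

| Instance | $\hat L$ | $\lambda$ | $T$ |
|---|---|---|---|
| F | $1$ | $\delta/\kappa$ | $\kappa^2/\delta^2$ |
| G, S | $\kappa$ | $\delta/\kappa^2$ | $\kappa^3/\delta^2$ |

In S we also have $\Lambda\gtrsim\kappa^{3/2}/\delta$, $|\mathcal J|\lesssim\kappa^{3/2}/\delta$ and $\gamma\asymp\delta/\kappa$. For small $\epsilon_0$ we may thus assume $\Lambda\ge32$ and $\gamma\Lambda^2\ge16$.

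**Lemma C.6.** For small $\epsilon_0$ independent of $\kappa$, the three instances satisfy Assumption 3.1, for any choice of staircases. Moreover, $\|\nabla\Phi(x)\|\ge2\delta$ whenever $x_T=0$.

*Proof.* The coordinates of $\lambda(a,b)$ are orthonormal linear functionals of $y^\circ$. In G and S, Lemma C.4(i) therefore gives $\|\nabla^3\hat h\|\le\rho/4$ and
$$\|\nabla^2\hat h\|\le\rho\lambda T^{1/3}/4\lesssim\delta^{1/3}\mu .$$
So Lemma C.5 applies for small $\epsilon_0$.

In all instances, $\nabla^2_{22}g\succeq(2\mu-\mu/2-\mu/2)I$ and $\|\nabla^2g\|\le L/2+\sqrt2L/4+\mu\le L$. The Hessian is $\rho$-Lipschitz in the Frobenius norm.

In F, $\nabla f$ is Lipschitz with constant $\hat L(C_0+2)=\ell$, and
$$\|\nabla f\|\le\hat L\lambda(C_0T^{1/3}+2)\lesssim\delta^{1/3}.$$
In G and S, the Lipschitz constant of $\nabla f$ is $\hat L$ times that of $\nabla U$, and hence is $O(\delta^{2/3})$. Also
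$$\|\nabla f\|\le M/2+\hat L\lambda\big(2+\sqrt{|\mathcal J|}\big)\le M/2+O(\delta^{1/2}).$$
These bounds are uniform in $\kappa$, so (c) holds for small $\epsilon_0$.

Let $a(t)$ denote the value of $a$ at the lower-level solution. By Lemma C.5, in all three instances
$$\Phi(x)=-\hat L\lambda^2\Psi(t),\qquad\Psi(t)=W(a(t),t)+U(a(t)).$$
Since $a(0)=0$ and $0\le\chi\le4\Lambda$, we have $\Psi(t)-\Psi(0)\le59T$. The initial gap is thus at most $\Delta$.

Next, $\|\nabla\Phi\|=4\delta\|\nabla\Psi\|$. It remains to show $\|\nabla\Psi\|\ge1/2$ when $t_T=0$, in which case $a_T=0$. All partial derivatives of $W$, $U$ and $a(\cdot)$ are nonnegative, so no terms cancel in the chain rule. Apply Lemma C.4(iv).

- Wherever $a_i<0$, we have $a_i=t_i$ locally. Case (A), through $U$, and case (B) each give $\|\nabla\Psi\|\ge1$.
- In case (C) with $i-1\notin\mathcal J$, we have $da_i/dt_i\ge4/5$, and $|a_i|\le1$ implies $b_i=t_i=a_i$. Hence $\partial_{t_i}\Psi\ge4/5$.
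- In case (C) with $j=i-1\in\mathcal J$, the index $i$ is odd. So $a_j>\Lambda^{2/3}$ and $a_{j+1}<2$, and the latter forces $a_j<3\Lambda$. Then $\chi'(a_j)=1$ and $\partial_{t_j}\Psi\ge4/5$. ∎

### C.4 Proof of Theorem 3.5

**The resisting oracle.** Given one of the instances, and matrices $X,Y$ with orthonormal columns, define
$$\tilde f(x,y)=f(X^\top x,Y^\top y),\qquad\tilde g(x,y)=g(X^\top x,Y^\top y)+\mu\|y-YY^\top y\|^2 .$$
This problem satisfies the same assumptions, and $\tilde\Phi(x)=\Phi(X^\top x)$.

The adversary *reveals* a coordinate by fixing its column. It chooses that column orthogonal to the earlier columns and to all points and directions submitted so far, including those of the current call. If $N$ is the total budget, $2N+1$ extra dimensions in each space suffice.

In the original coordinates, every submitted point and direction then lies in the span $\mathcal S$ of the coordinates revealed before the call. If the original answer is supported on the coordinates revealed by the end of the call, the embedded answer depends only on fixed columns. It is then consistent with all later choices.

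At the end, the remaining columns are chosen orthogonal to the output as well. By Lemma C.6, the algorithm fails unless $x_T$ has been revealed.

We use the following consequence of Lemmas C.4(iii) and C.5 and the definition of $U$:

> **(Z)** If $a_j=0$, then $\nabla f$ and $\nabla E$ have no component in $v_j$ or $\bar b_{j+1}$.

Differentiating within the subspace $\{a_j=0\}$ shows that the same holds for $\nabla^2E(y)v$, when both $y$ and $v$ lie in that subspace.

**Parts (a)–(c).** In F and G, reveal $z$ at the start. Order the remaining coordinates in the following groups, successively for $i=1,\dots,T$. By (Z) and the tridiagonal form of $A$, every answer is supported on $\mathcal S$ and the next group. Only the listed term can reach that group.

| Next group | Term that can reach it | Oracles containing that term |
|---|---|---|
| $\bar b_i$ | $f$ in F; $E$ in G | $\nabla f$ in F; $\nabla g$, $\nabla^2_{22}g$ in G |
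| $x_i$ | the bilinear term | $\nabla g$, $\nabla^2_{12}g$ |
| the first $\nu$ entries of $v_i$ | the bilinear term | $\nabla g$, $\nabla^2_{21}g$ |
| each of the next $\nu$ entries, one at a time | $A$ | $\nabla g$, $\nabla^2_{22}g$ |
| the last $\nu$ entries of $v_i$ | $A$ | $\nabla g$, $\nabla^2_{22}g$ |

Indeed, $a_i=0$ until the last group of $v_i$ is revealed. Until then, $f$ and $E$ reach only $z$, the blocks $v_j$ with $j<i$, and the coordinates $\bar b_j$ with $j\le i$.

The adversary reveals the next group exactly when a listed oracle is called. Reaching $x_T$ in F requires $N_f\ge T\asymp\kappa^2/\epsilon$. In G, where $T\asymp\kappa^3/\epsilon$, it requires
$$N_g+N_{12}\ge T,\qquad N_g+N_{21}\ge T-1,\qquad N_g+N_{22}\ge\nu(T-1).$$
This proves (a)–(c).

**Part (d).** Use instance S, and put $N_0=\lfloor\gamma\Lambda^2/16\rfloor\ge\gamma\Lambda^2/32$.

First, for any set of at most $N_0$ real numbers, there is a staircase whose derivative vanishes on that set. To construct it, add the points $\Lambda+k\Lambda/N_0$ for $0\le k\le N_0$, and call the union $Z$. The set $Z$ cuts $[\Lambda,2\Lambda]$ into at most $2N_0$ intervals. By Cauchy–Schwarz,
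$$\int_\Lambda^{2\Lambda}\operatorname{dist}(t,Z)\,dt\ge\frac{\Lambda^2}{8N_0}.$$
On $[\Lambda,2\Lambda]$, let $\beta'$ be the multiple of $\operatorname{dist}(\cdot,Z)$ with integral $2$, and let it vanish elsewhere. The multiplier is at most $16N_0/\Lambda^2\le\gamma$, and $\beta'\le8/\Lambda\le1/4$, as required.

Now order the coordinates as $z,\bar b_1,x_1,v_1,\bar b_2,\dots$. Cut this list into blocks immediately before each $v_{j+1}$ with $j\in\mathcal J$, and reveal the first block.

Suppose the first unrevealed coordinate is $v_{j+1}$. By (Z), and because the term $x_{j+1}v_{j+1}$ was deleted, every term except $\Omega_j$ gives answers in $\mathcal S$. The later terms $\Omega_{j'}$ vanish near $\mathcal S$, so their staircases need not be fixed yet. On $\mathcal S$ we have $a_{j+1}=0$, and
$$\Omega_j=0,\qquad\nabla\Omega_j=\begin{pmatrix}0\\ \beta_j(a_j)\end{pmatrix},\qquad\nabla^2\Omega_j=\beta_j'(a_j)\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
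Thus only $\nabla g$ and $\nabla^2_{22}g$ can detect $\beta_j$.

At each call to $\nabla^2_{22}g$, the adversary records $a_j$ and answers as if $\beta_j'(a_j)=0$. The stage ends after $N_0$ such calls, or just before answering a call to $\nabla g$, whichever comes first. The adversary then fixes $\beta_j$ with zero derivative at the recorded values and reveals the next block. Staircases still open at termination are fixed in the same way. All answers are consistent with the final instance.

The coordinate $x_T$ lies in the last block. Each completed stage uses one gradient of $g$ or $N_0$ Hessian-vector products. Hence
$$N_g+\frac{N_{22}}{N_0}\ge\frac T\Lambda-1\ge2N_g+1,$$
so $N_{22}\ge(N_g+1)N_0$. Since $\Lambda>T/(4(N_g+1))$, we conclude that
$$(N_g+1)N_{22}\ge\frac{\gamma T^2}{512}\asymp\frac{\kappa^5}{\epsilon^{3/2}}.\qquad∎$$
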